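# Collaborative Evaluation of Arbitrarily Many Models: Efficient Confidence Intervals and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When many generative models are compared on one benchmark, each is often run on only a small share of the prompts. CollabEval (Fisch et al., 2026) imputes the missing scores and corrects for the imputation error. Its coverage theorem assumes a fixed number of models, nonvanishing sampling rates, and imputations that converge to a function of densely scored anchor models. We remove these restrictions and determine when the intervals can also be efficient. Suppose that scores take $q$ values, that each model is scored on at least $n$ prompts in expectation, and that each prompt receives $d$ scores in expectation. Our intervals are asymptotically valid, uniformly in the number of models and in the score distribution. If $(\log_q n-d)/\sqrt{\log n}\to\infty$, they attain the least variance of any unbiased estimator with bounded influence, for every model and every pairwise difference. No anchors or low-rank structure are needed, and there may be so many models that most pairs share no prompt. For sampling rates bounded away from one, the condition is also necessary. A polynomial-time variant matches the best possible imputation when $d$ is at most a small multiple of $\log n$.

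## 1 Introduction

Models that are trained in similar ways tend to succeed and fail on the same prompts. A score obtained for one model therefore says something about the others. Fisch et al. [1] turn this observation into confidence intervals. Their method, CollabEval, completes a partially observed matrix of scores for $M$ models on $N$ prompts, and uses the completed entries as control variates.

Their main theorem proves asymptotic coverage when $M$ is fixed, each model is scored on a constant fraction of the prompts, and the imputations converge to a function of the *anchor* scores alone. Under the last assumption, the sparsely scored *target* models contribute nothing to each other's limiting predictions. Without anchors, the theorem gives only the classical variance. It also leaves open how small the variance could be.

Letting the targets predict each other appears to be much harder. Their joint distribution has exponentially many parameters, and no prompt need be scored for all of them. When $M$ is large, a typical pair of models is never even scored on a common prompt.

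We show that the number of models is nevertheless no obstacle. What matters is the number $d$ of scores per prompt. We construct an estimator that attains the oracle variance for every score distribution as long as $d$ is slightly below $\log_q n$, and we prove that no procedure can do so beyond this point. The oracle variance is never larger than the one in [1], whichever completion algorithm is used there, and it can be smaller by an unbounded factor.

> **Summary of main contributions.** We give intervals whose undercoverage is $O(n^{-1/4})$ for any number of models and any sampling rates, with no stability assumption. For $q$-valued scores, their normalized variance is within $O(e^{-c\kappa^2})$ of the oracle value, where $\kappa=(\log_q n-d)/\sqrt{\log_q n}$. A converse shows that $\kappa\to\infty$ is the exact condition for uniform efficiency.

## 2 Related work

CollabEval builds on prediction-powered inference [2] and its cross-fitted form [3]. Recent analyses of cross-fitting assume that the fitted predictor converges [4] or satisfies a locality condition [5]. Wu et al. [6] and Zhou et al. [7] select prompts adaptively to evaluate one model. Cowen-Breen et al. [8] combine scores from several subsets of models, with optimality for a known covariance matrix. We obtain validity by ordinary sample splitting and claim no novelty for that step. Our contribution is the variance that can be attained uniformly in $M$.

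Independent sampling of the targets produces nonmonotone missing data, whose efficiency theory goes back to Robins et al. [9]. The closest result is that of Berrett [10], who attains the semiparametric bound in fixed dimension, under smoothness conditions and with a positive fraction of complete records. The methods of [11, 12] also rely on complete records. Robins and Ritov [13] showed that known sampling probabilities permit valid inference in high dimension even when regression functions cannot be learned. Our lower bound uses random labels in their spirit. We know of no earlier result that attains the efficient variance over all score distributions uniformly in $M$.

Our completion step is related to learning mixtures from a few observations per individual [14, 15], but we assume neither a finite mixture nor a low-dimensional one. We use Maurey's sampling argument and Yatracos's minimum distance estimator [20]. The combination of linear programming duality with complex analysis is borrowed from population recovery [16, 17]. We apply it to a different object, the noise stability of a function of the mask. The polynomial-time variant uses the iterated projection of moment tensors from [18, 19].

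## 3 Background

Let $S=(S_1,\dots,S_M)\in[0,1]^M$ be the scores on a random prompt, with law $P$ and mean $\theta$. The *mask* $\Omega\subseteq[M]$ is the set of models that are scored, and is independent of $S$. Write $p_i=\mathbb P(i\in\Omega)>0$ and $p_{ik}=\mathbb P(i,k\in\Omega)$. Anchors are models with $p_i=1$. For $\omega\subseteq[M]$, let $P_\omega$ be the law of $S_\omega$.

Given a prediction $h_i$ of $S_i$, prediction-powered inference averages

$$\phi_{i,h}=h_i+\frac{\mathbf 1\{i\in\Omega\}}{p_i}(S_i-h_i).\tag{1}$$

If $(S_i,h_i)$ is independent of $\mathbf 1\{i\in\Omega\}$, this has mean $\theta_i$ and variance

$$\operatorname{Var}(S_i)+(1/p_i-1)\,\mathbb E(S_i-h_i)^2.\tag{2}$$

The main theorem of [1] (Theorem 1, formally Theorems A.2 and A.5) assumes that the imputations converge to functions $h_i$ of the anchor scores. It gives asymptotic normality and coverage, with a limiting covariance that can be written as

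$$\Sigma^h_{ik}=\operatorname{Cov}(S_i,S_k)+\Big(\frac{p_{ik}}{p_ip_k}-1\Big)\operatorname{Cov}(S_i-h_i,\,S_k-h_k).\tag{3}$$

Power tuning replaces each $h_i$ by a multiple of itself, so it is covered by the same formula.

### 3.1 Unbiased rules

We estimate $\theta_a=a^\top\theta$, where the contrast $a$ is $e_i$ for a mean or $e_i-e_k$ for a difference. Let $J$ be the support of $a$, and let $p_a=\min_{i\in J}p_i$. A *rule* is a function $\phi(\omega,s_\omega)$ such that

$$\mathbb E_\Omega\,\phi(\Omega,s_\Omega)=a^\top s\quad\text{for every score vector }s.\tag{4}$$

Every rule has mean $\theta_a$ under every $P$. The natural scale of a rule is the inverse probability weight

$$G_a(\omega)=\max\big(\{1\}\cup\{1/p_i:i\in J\cap\omega\}\big).$$

It satisfies $G_a\le1/p_a$ and $\mathbb E\,G_a(\Omega)^2\le3/p_a$.

Fix a set $\mathcal Y\subset[0,1]$ of $q\ge2$ score values. For $B\ge2$, let $\mathcal R_B$ be the set of rules on $\mathcal Y^M$ with $|\phi|\le BG_a$. For $P$ on $\mathcal Y^M$, the *oracle variance* is

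$$V_B(a)=\min_{\phi\in\mathcal R_B}\operatorname{Var}_P\,\phi(\Omega,S_\Omega).$$

Let $V_\infty(a)$ be the infimum over all rules, which also makes sense for $P$ on $[0,1]^M$. For a fixed design with a positive probability of complete records, $V_\infty$ is the semiparametric efficiency bound [9, 10]. For a fixed design and law on $\mathcal Y^M$, we have $V_B=V_\infty$ once $B$ is large. When $M$ grows, some bound on the rules is unavoidable (Proposition A.4).

## 4 Collaborative Evaluation via Shared Prototypes

Our method uses a small pilot sample to learn how the observed scores depend on each other. It then selects a rule and averages it over the remaining prompts. Formal statements are in Appendix A and proofs are in Appendix B.

### 4.1 A motivating example

Suppose that there are no anchors, that each model is scored independently at rate $p$, and that all models happen to have the same score on every prompt. Equation (3) gives the classical variance $\operatorname{Var}(S_i)/p$. Now predict $S_i$ by any other score observed on that prompt, or by $\theta_i$ if there is none. By (2), the variance is multiplied by

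$$p+(1-p)^M\le p+e^{-Mp}.$$

A few scores per prompt thus give a large gain. The task is to obtain such gains when the dependence is arbitrary and unknown.

### 4.2 Setting

We observe $N$ i.i.d. columns $(\Omega^{(j)},S^{(j)}_{\Omega^{(j)}})$. Each model enters the mask independently, with known probability $p_i\in(0,1]$. This is the independent design of [1] with binomial budgets. Corollary A.6 treats fixed budgets, paired sampling and other masks. Define

$$n=N\min_ip_i,\qquad d=\sum_ip_i,\qquad \ell=\log_qn,\qquad g=\ell-d,\qquad \kappa=g/\sqrt\ell .$$

We assume $n\ge8$. Note that $M/N\le d/n$. With a common rate $p$, two models share $Np^2=nd/M$ prompts in expectation, and we allow this to tend to zero.

### 4.3 Prototype completion

Put

$$\beta=\min\{q^{-g/8},1/8\},\qquad L=\lceil n\beta^4\rceil,\qquad D=d+g/4.$$

The pilot consists of two batches of $N_1=\lceil\beta N\rceil$ columns, so its size $N_0=2N_1$ is at most $N/2$. Pilot scores are rounded to the nearest point of $\mathcal Y$.

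**Step 1: shared prototypes.** Let $\mathcal Q$ be the set of empirical distributions of $L$ points of $\mathcal Y^M$. For a law $R$, let $R^\circ$ be the law of $(\Omega,S_\Omega)$ when $S\sim R$, with all outcomes having $|\Omega|>D$ merged into one symbol. Choose $Q\in\mathcal Q$ to minimize the largest difference between $Q^\circ(E)$ and the frequency of $E$ in the first batch, over the sets $E=\{R_1^\circ>R_2^\circ\}$ with $R_1,R_2\in\mathcal Q$. Call its points $x^1,\dots,x^L$ the *prototypes*.

**Step 2: regressions for each model.** Fix a model $i$. For $\gamma\in\mathbb R^L$, $A\subseteq[M]\setminus\{i\}$ and $x\in\mathcal Y^A$, let

$$f_\gamma(A,x)=\operatorname{clip}_{[0,1]}\frac{\sum_l\gamma_l\mathbf 1\{x^l_A=x\}}{\sum_l\mathbf 1\{x^l_A=x\}},\qquad 0/0:=0.$$

For each $y\in\mathcal Y$, regress $\mathbf 1\{S_i=y\}$ on this class by least squares. Use the columns of the second batch with $i\in\Omega$, and take $A=\Omega\setminus\{i\}$. Call the fit $\hat f_y$, and estimate $P_{A\cup\{i\}}$ by the nonnegative measure

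$$\hat P^{(i)}_{A\cup\{i\}}(x,y)=Q_A(x)\,\hat f_y(A,x).$$

Step 1 is accurate on a typical prompt. A given model appears on very few prompts, however, so $Q$ can be entirely wrong about it. The main point of our analysis is that the prototypes are still adequate *features* for every model. A direct proof would need $Q$ to be accurate on sets of about $2d$ models, while Step 1 controls only sets of size slightly above $d$. Lemma B.4 bridges this gap by analytic continuation.

### 4.4 Confidence interval estimation

Set $\hat P_\omega=Q_\omega$ if $\omega\cap J=\emptyset$. Otherwise set $\hat P_\omega=\hat P^{(i)}_\omega$ for an $i\in\omega\cap J$ with the smallest rate. Choose

$$\hat\phi\in\arg\min_{\phi\in\mathcal R_B}\ \mathbb E_\Omega\sum_x\hat P_\Omega(x)\,\phi(\Omega,x)^2.\tag{5}$$

The constraint (4) involves only the known design, so errors in the pilot cannot cause bias. Let $\bar S$ denote the rounded scores. On each of the $N_*=N-N_0$ remaining columns, compute

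$$Z=\hat\phi(\Omega,\bar S_\Omega)+\sum_{i\in J\cap\Omega}\frac{a_i}{p_i}(S_i-\bar S_i).\tag{6}$$

Let $\hat\theta_a$ and $\hat v$ be the empirical mean and variance of these values. With $z$ the standard normal $(1-\alpha/2)$-quantile, report

$$\mathcal C_\alpha=\Big[\hat\theta_a\pm\frac{z\hat\sigma}{\sqrt N}\Big],\qquad \hat\sigma^2=\frac N{N_*}\Big(\hat v+\frac{n^{-1/4}}{p_a}\Big).\tag{7}$$

**Theorem 1 (Coverage and efficiency: informal).** *As $n\to\infty$, the intervals (7) have asymptotic coverage at least $1-\alpha$, uniformly in $M$, the rates and $P$. If scores take $q$ values and $\kappa\to\infty$, they also attain the oracle variance for every mean and every difference, with the same uniformity. If $\kappa\not\to\infty$ and the rates are bounded away from one, no procedure has both properties.*

## 5 Conclusion

Sparsely evaluated models can serve as each other's anchors, however many of them there are. When the number of scores per prompt is sufficiently below $\log_q n$, nothing is lost to first order by not knowing how the models are related. Above that point, a loss is unavoidable without structural assumptions.

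These guarantees concern a new estimator, and not the iterative SVD used in [1]. Uniform efficiency is proved for discrete scores, and the constants are not optimized. The estimator that reaches the exact threshold takes exponential time. Theorem A.5 gives a polynomial-time method that attains the best variance of the form (2) for $d\le c_q\log n$. We do not know whether the exact threshold can be reached in polynomial time.

## A Theoretical results

Unless stated otherwise, $C$ depends only on $q$ and $\alpha$, and $c>0$ is absolute. Both may change from line to line.

### A.1 Coverage and efficiency

**Theorem A.1 (Coverage and efficiency: formal).** *In the setting of Section 4.2, the following hold for all $M$, all rates, all $B\ge2$ and every contrast $a$.*

*(i) For every $P$ on $[0,1]^M$, the estimator $\hat\theta_a$ is exactly unbiased, and*
$$\mathbb P(\theta_a\in\mathcal C_\alpha)\ge1-\alpha-CB^2n^{-1/4}.$$

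*(ii) For every $P$ on $\mathcal Y^M$, if $\kappa\ge0$, then*
$$p_a\,\mathbb E\big|\hat\sigma^2-V_B(a)\big|+p_a\big|N\operatorname{Var}(\hat\theta_a)-V_B(a)\big|\le CB^2e^{-c\kappa^2}.$$

*(iii) Along any sequence of problems with $B^2n^{-1/4}\to0$ and $\liminf p_aV_\infty(a)>0$,*
$$\sqrt N(\hat\theta_a-\theta_a)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$

The factor $p_a$ puts variances on the scale where the classical variance is of order one. If $d\le(1-\epsilon)\log_qn$, the error in (ii) is polynomially small in $n$, even when $B$ grows as a small power of $n$.

The next result explains the benchmark $V_B$. Let $h_i^*=\mathbb E[S_i\mid\Omega\setminus\{i\},S_{\Omega\setminus\{i\}}]$ be the best prediction of $S_i$ from all other observed scores, including those of targets.

**Proposition A.2.** *In (a) and (b), let $P$ be a law on $\mathcal Y^M$.*

*(a) Let $\tilde\theta$ be any estimator that is unbiased for $\theta_a$ under all laws on $\mathcal Y^M$. Let $t_j(o)$ be its expectation under $P$ when the $j$-th observed column is fixed at $o$. Then its influence function $\tilde\phi=\theta_a+\sum_j(t_j-\theta_a)$ is a rule, and $N\operatorname{Var}\tilde\theta\ge\operatorname{Var}\tilde\phi$. In particular, $N\operatorname{Var}\tilde\theta\ge V_B(a)$ whenever $|\tilde\phi|\le BG_a$.*

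*(b) We have $V_B(a)\le a^\top\Sigma^ha$ for all functions $h$ of the anchor scores. Moreover, $V_B(e_i)$ is at most the value of (2) at $h_i^*$.*

*(c) For every $P$ and $i\in J$, we have $p_iV_\infty(a)\ge\mathbb E\operatorname{Var}(S_i\mid S_{[M]\setminus\{i\}})$.*

By (c), the variance condition in Theorem A.1(iii) holds whenever each score has a nonvanishing amount of noise of its own.

### A.2 Sharpness of the threshold

Let model 1 have the smallest rate, and suppose $\{0,1\}\subseteq\mathcal Y$. An interval based on variance $V$ has width $2z\sqrt{p_1V/n}$. For a fair binary score, the classical interval has $p_1V=1/4$ and width $z/\sqrt n$.

**Theorem A.3 (Converse).** *Fix $K\ge0$ and $\tau>0$. Consider any sequence of designs with $n\to\infty$, $\kappa\le K$ and $\sum_ip_i(1-p_i)\ge\tau d$. There are families $\mathcal P_n$ of laws on $\mathcal Y^M$ with the following properties.*

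*(i) $\limsup\,\sup_{\mathcal P_n}p_1V_2(e_1)<1/4$. If $\kappa\to-\infty$, then $\sup_{\mathcal P_n}p_1V_2(e_1)\le p_1/4+o(1)$.*

*(ii) Any intervals $\mathcal C$ with $\liminf\,\inf_{\mathcal P_n}\mathbb P(\theta_1\in\mathcal C)\ge1-\alpha$ satisfy, for every $\epsilon\in(0,1)$,*
$$\liminf\ \sup_{\mathcal P_n}\ \mathbb P\big(|\mathcal C|\ge(1-\epsilon)z/\sqrt n\big)>0.$$

Now fix $B\ge2$ and consider designs with $\sum_ip_i(1-p_i)\ge\tau d$. Together, the two theorems show that uniformly valid intervals of width $2z\sqrt{V_B/N}+o_{\mathbb P}(n^{-1/2})$, uniformly in $P$, **exist if and only if $\kappa\to+\infty$**. For necessity, apply Theorem A.3 along a subsequence.

It is also impossible to replace $V_B$ by $V_\infty$.

**Proposition A.4.** *There are designs with $d=1$ and $n\to\infty$, and families $\mathcal P_n$ satisfying Theorem A.3(ii), for which $\sup_{\mathcal P_n}p_1V_\infty(e_1)\to0$.*

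### A.3 A polynomial-time variant

**Theorem A.5.** *For each $q$ there are $c_q>0$ and a randomized algorithm, with running time polynomial in $M$ and $N$, that has the following property. Suppose $n\to\infty$, $d\le c_q\log n$ and $\log M\le\sqrt n$. From $o(N)$ pilot columns, the algorithm learns predictors $\hat h_i\in[0,1]$, based on the other observed scores, such that*
$$\mathbb E(\hat h_i-h_i^*)^2\to0\quad\text{uniformly in }i\text{ and in }P\text{ on }\mathcal Y^M.$$
*Using $Z=\phi_{i,\hat h}$ in (7) gives coverage at least $1-\alpha-Cn^{-1/4}$, and*
$$p_i\hat\sigma^2=p_i\operatorname{Var}(S_i)+(1-p_i)\,\mathbb E(S_i-h_i^*)^2+o_{\mathbb P}(1).$$

### A.4 A fixed number of models

For comparison with [1], we record that neither discrete scores nor independent masks are needed in its asymptotic regime. The completion step is elementary in this case.

**Corollary A.6.** *Fix $M$ and any $P$ on $[0,1]^M$. Let the masks be independent of the scores and otherwise arbitrary, with anchors fully observed. Suppose the fractions of prompts scored for $i$, and for both $i$ and $k$, converge in probability to $p_i>0$ and $p_{ik}$. Then a version of (7) has asymptotic coverage at least $1-\alpha$ and satisfies*
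$$\hat\sigma^2\le a^\top\Sigma^ha+o_{\mathbb P}(1)$$
*for every square-integrable function $h$ of the anchor scores. If $\operatorname{Var}(a^\top S)>0$, its studentized estimate is asymptotically standard normal.*

## B Proofs

### B.1 Proof of Theorem A.1

We first reduce the theorem to the accuracy of $\hat P$, and then bound that accuracy. Lemmas B.1 and B.2 hold for i.i.d. masks with any known law.

**Lemma B.1.** *Suppose $N_0\le N/2$ and that, given the pilot, the values $Z$ are i.i.d. with mean $\theta_a$, variance $v$ and $|Z|\le2BG_a(\Omega)$. Then $p_av\le12B^2$, the interval (7) has coverage at least $1-\alpha-CB^2n^{-1/4}$, and*
$$p_a\mathbb E|\hat\sigma^2-v|\le CB^2(n^{-1/4}+N_0/N).$$
*If $B^2n^{-1/4}\to0$ and $p_av$ is bounded away from zero, the studentized estimate is asymptotically standard normal.*

*Proof.* Condition on the pilot. Put $X=\sqrt{p_a}(Z-\theta_a)$, $u=p_av$, $\hat u=p_a\hat v$ and $\zeta=n^{-1/4}$. The bounds on $G_a$ give $|X|\le3B/\sqrt{p_a}$ and $u\le12B^2$. Since $N_*p_a\ge n/2$,

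$$\mathbb E|\hat u-u|\le\sqrt{\mathbb EX^4/N_*}+u/N_*\le CB^2/\sqrt n.\tag{8}$$

This proves the bound on $\hat\sigma^2$. It also shows that $\hat u\ge u-\zeta/2$, except with probability $CB^2\zeta$. On that event, the interval misses only if $\sqrt{N_*}|\bar X|>z\sqrt{u+\zeta/2}$, where $\bar X$ is the sample mean.

If $u<\zeta^2$, Chebyshev's inequality bounds the probability of this by $2\zeta/z^2$. Otherwise, the Berry–Esseen theorem bounds it by $\alpha+CB/\sqrt{un}\le\alpha+CB\zeta$. The last claim follows from the same Berry–Esseen bound, (8) and Slutsky's theorem. ∎

For the remaining lemmas, $P$ is a law on $\mathcal Y^M$. Define

$$\mathrm{err}=p_a\,\mathbb E_\Omega\big[G_a(\Omega)^2\,\|P_\Omega-\hat P_\Omega\|_1\big].$$

**Lemma B.2.** *Given the pilot, $0\le p_a(\operatorname{Var}\hat\phi-V_B(a))\le B^2\,\mathrm{err}$.*

*Proof.* The set $\mathcal R_B$ is compact and contains $\sum_ia_i\phi_{i,0}$. Let $\phi^*$ attain $V_B$. All rules have the same mean, so the excess variance is the integral of $\hat\phi^2-\phi^{*2}$ under $P$. By (5), the corresponding integral under $\hat P$ is nonpositive. Finally, $|\hat\phi^2-\phi^{*2}|\le B^2G_a^2$. ∎

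By Lemma B.1, the left side of Theorem A.1(ii) is always at most $CB^2$. We may therefore assume $\kappa\ge16$ in proving it. Since $\kappa\le\sqrt\ell$, we then have $g\ge\kappa^2\ge256$ and

$$\beta=q^{-g/8},\qquad q^D=n\beta^6,\qquad n\beta^4\le L\le2n\beta^4,\qquad d\le\ell\le4^{\sqrt\ell}\le1/\beta.\tag{9}$$

Both $\beta$ and $n^{-1/4}$ are at most $e^{-c\kappa^2}$. Put $D_0=d+g/8$. Bernstein's inequality gives

$$\mathbb P(|\Omega|>D_0)\le e^{-\kappa^2/128}.\tag{10}$$

**Lemma B.3.** *Let $\delta=\|P^\circ-Q^\circ\|_1=\mathbb E_\Omega[\mathbf 1\{|\Omega|\le D\}\|P_\Omega-Q_\Omega\|_1]$. Then $\mathbb E\delta\le C\beta$.*

*Proof.* Let $R$ be the empirical distribution of $L$ independent draws from $P$. For $|\omega|\le D$,

$$\mathbb E\|P_\omega-R_\omega\|_1\le\sum_x\sqrt{P_\omega(x)/L}\le\sqrt{q^D/L}\le\beta.$$

Hence some $R\in\mathcal Q$ has $\|P^\circ-R^\circ\|_1\le\beta$.

With $k$ candidates and $m$ observations, the minimum distance estimator has expected $L_1$ error at most three times that of the best candidate, plus $4\sqrt{\log(2k^2)/(2m)}$. This is [20, Theorem 6.3] combined with Hoeffding's maximal inequality. Here $k\le q^{ML}$ and $m=N_1$. By (9) and $M/N\le d/n$, we have $ML/N_1\le2d\beta^3\le2\beta^2$. ∎

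Now fix a model $i$ and write $A=\Omega\setminus\{i\}$. Taking a marginal cannot increase $L_1$ distance, so

$$\mathbb E_A\big[\mathbf 1\{|A|\le D-1\}\,\|P_A-Q_A\|_1\big]\le\delta.\tag{11}$$

**Lemma B.4 (Extrapolation).** *There is a function $\varepsilon$ of $\delta$, with $\mathbb E\varepsilon\le Ce^{-c\kappa^2}$, for which the following holds. Let $w(A,x)\in[-1,1]$ be any function that vanishes when $|A|>D_0$, and let $W(s)=\mathbb E_A\,w(A,s_A)$. Then*
$$\big|\mathbb E_PW^2-\mathbb E_QW^2\big|\le\varepsilon.$$

*Proof.* For $\rho\in[0,1]$, form $A'$ by keeping each membership indicator of $A$ with probability $\rho$ and redrawing it otherwise. For a law $R$, define

$$F_R(\rho)=\mathbb E_{s\sim R}\,\mathbb E_{A,A'}\big[w(A,s_A)\,w(A',s_{A'})\big].$$

For fixed $s$, the map $A\mapsto w(A,s_A)$ is a function of independent bits. If its orthogonal components are $w_I$, for $I\subseteq[M]\setminus\{i\}$, then the inner expectation equals $\sum_I\rho^{|I|}\|w_I\|_2^2$ [21, Chapter 8]. Thus $F_R$ is a polynomial whose coefficients are nonnegative and sum to at most one, and $F_R(0)=\mathbb E_RW^2$. It follows that $\Delta=(F_P-F_Q)/2$ has modulus at most one on the complex unit disc.

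We first bound $\Delta$ near $1$. Let $\eta=g/(64\ell)$, $\rho\in[1-\eta,1]$ and $U=A\cup A'$. The product defining $F_R$ depends on $s$ only through $s_U$, so

$$2|\Delta(\rho)|\le\mathbb E\big[\mathbf 1\{|A|\le D_0\}\,\|P_U-Q_U\|_1\big].$$

Each $k\ne i$ belongs to $U$ independently, with probability between $p_k$ and $(1+\eta)p_k$. On sets of size at most $D\le\ell$, the law of $U$ is therefore at most $(1+\eta)^\ell\le e^{g/64}$ times the law of $A$. By (11), the event $|U|\le D-1$ contributes at most $e^{g/64}\delta$.

If $|A|\le D_0$ and $|U|>D-1$, then $|A'\setminus A|\ge g/16$. This count is a sum of independent Bernoulli variables with mean at most $\eta d\le g/64$. By the exponential Markov inequality, the event has probability at most $e^{(e-1)g/64-g/16}\le e^{-g/32}$. Hence

$$|\Delta|\le\delta':=\min\{1,\ e^{g/64}\delta+e^{-g/32}\}\quad\text{on }[1-\eta,1].$$

Lemma B.3 and $\beta\le2^{-g/8}$ give $\mathbb E\delta'\le Ce^{-g/32}$.

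We now pass to $\rho=0$. The two-constants theorem [22, Section 4.3] gives $|\Delta(0)|\le(\delta')^{b}$, where $b$ is the harmonic measure at $0$ of the slit $[1-\eta,1]$ in the slit disc. To compute $b$, put $\varphi(\rho)=4\rho/(1+\rho)^2$. The map $\sqrt{1-\varphi(\rho)/\varphi(1-\eta)}$ sends the slit disc conformally onto the right half-plane. It sends $0$ to $1$, and the slit to the centered imaginary segment of half-length $\eta/(2\sqrt{1-\eta})$. Therefore

$$b=\frac2\pi\arctan\frac{\eta}{2\sqrt{1-\eta}}=\frac2\pi\arcsin\frac\eta{2-\eta}\ge\frac\eta\pi.$$

Take $\varepsilon=2(\delta')^{\eta/\pi}$. By Jensen's inequality,

$$\mathbb E\varepsilon\le Ce^{-g\eta/(32\pi)}=Ce^{-\kappa^2/(2048\pi)}.\qquad∎$$

We will twice use an elementary inequality for ratios. Let $\mu\ge0$ and $m\in[0,1]$. Let $\hat m=\operatorname{clip}_{[0,1]}(\hat\mu_1/\hat\mu_0)$ if $\hat\mu_0>0$, and $\hat m=0$ otherwise. Then

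$$\mu|\hat m-m|\le2|\hat\mu_0-\mu|+|\hat\mu_1-\mu m|.\tag{12}$$

This is immediate if $\hat\mu_0\le0$. Otherwise, the left side is at most $|\mu-\hat\mu_0|+|\hat\mu_1-\hat\mu_0m|$, and the triangle inequality applies.

**Lemma B.5.** *For every model $i$,*
$$\mathbb E\big[\|P_\Omega-\hat P_\Omega^{(i)}\|_1\ \big|\ i\in\Omega\big]\le Ce^{-c\kappa^2},$$
*where the expectation is over the pilot and an independent mask.*

*Proof.* Condition on $Q$ and fix $y\in\mathcal Y$. Let $\mu_y(A,x)=P(S_A=x,S_i=y)$ and $m_y(A,x)=\mu_y(A,x)/P_A(x)$, with $0/0=0$. Consider functions of $(A,x)$, where $A$ has positive probability and $|A|\le D_0$. Give them the norm

$$\|\mu\|=\mathbb E_A\Big[\mathbf 1\{|A|\le D_0\}\sum_x|\mu(A,x)|\Big]$$

and the pairing $\langle w,\mu\rangle$ with the same weights. Let $\mathcal H$ be the span of the $L$ functions $\mathbf 1\{x_A^l=x\}$. By finite-dimensional duality,

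$$\operatorname{dist}(\mu_y,\mathcal H)=\max\{\langle w,\mu_y\rangle:\ |w|\le1,\ w\perp\mathcal H\}.$$

In the notation of Lemma B.4, $w\perp\mathcal H$ means that $W(x^l)=0$ for every $l$. Then $\mathbb E_QW^2=0$, so $\mathbb E_PW^2\le\varepsilon$ and

$$\langle w,\mu_y\rangle=\mathbb E_P[\mathbf 1\{S_i=y\}W(S)]\le\sqrt\varepsilon.$$

Thus some $\hat\mu_1=L^{-1}\sum_l\gamma_l\mathbf 1\{x_A^l=x\}$ is within $\sqrt\varepsilon$ of $\mu_y$. Apply (12) with $\mu=P_A(x)$ and $\hat\mu_0=Q_A(x)$, and use (11). For a fresh column,

$$\mathbb E(f_\gamma-m_y)^2\le\mathbb E|f_\gamma-m_y|\le\mathbb P(|A|>D_0)+2\delta+\sqrt\varepsilon.\tag{13}$$

The class $\{f_\gamma\}$ is a clipped linear space, so its pseudo-dimension is at most $L$. For such a class and responses in $[0,1]$, least squares on $m$ i.i.d. observations has expected excess risk at most $C\sqrt{L/(m+1)}$ [23, Theorems 2.6.7 and 2.14.1]. The event $i\in\Omega$ is independent of $(A,S)$, so the regression sample has the correct law. Its size is $m\sim\mathrm{Bin}(N_1,p_i)$, and

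$$\mathbb E\frac L{m+1}\le\frac{L}{N_1p_i}\le2\beta^3.$$

Together with (10), (13) and Lemmas B.3 and B.4, this gives $\mathbb E(\hat f_y-m_y)^2\le Ce^{-c\kappa^2}$. Finally,

$$\|\hat P^{(i)}_{A\cup\{i\}}-P_{A\cup\{i\}}\|_1\le q\|Q_A-P_A\|_1+\sum_{x,y}P_A(x)\,|\hat f_y(A,x)-m_y(A,x)|.$$

Take expectations, using (10) and (11) for the first term and Cauchy–Schwarz for the second. ∎

*Proof of Theorem A.1.* Given the pilot, (6) is a rule on $[0,1]^M$, and it is bounded by $(B+2)G_a\le2BG_a$. It has mean $\theta_a$ and variance $v\ge V_\infty(a)$. Parts (i) and (iii) follow from Lemma B.1.

For (ii), the definition of $\hat P$ gives

$$\mathrm{err}\le\mathbb E_\Omega\|P_\Omega-Q_\Omega\|_1+\sum_{i\in J}\frac{p_a}{p_i}\,\mathbb E_\Omega\big[\|P_\Omega-\hat P^{(i)}_\Omega\|_1\ \big|\ i\in\Omega\big].$$

The first term is at most $\delta+2\mathbb P(|\Omega|>D)$. By (10) and Lemmas B.3 and B.5, $\mathbb E\,\mathrm{err}\le Ce^{-c\kappa^2}$. Since $Z=\hat\phi$ for scores in $\mathcal Y$, Lemma B.2 yields

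$$p_a\mathbb E|v-V_B(a)|\le CB^2e^{-c\kappa^2}.$$

The claim now follows from Lemma B.1, the bound $N_0/N\le4\beta$, and the identity $N\operatorname{Var}\hat\theta_a=(N/N_*)\mathbb Ev$. ∎

### B.2 Proof of Proposition A.2

(a) Mix $P$ with a point mass at $s$, giving the latter weight $t$, and differentiate the unbiasedness identity at $t=0$. This gives

$$\sum_j\big(\mathbb E_\Omega\, t_j(\Omega,s_\Omega)-\theta_a\big)=a^\top s-\theta_a,$$

which is (4) for $\tilde\phi$. Independence of the columns and Cauchy–Schwarz give $\operatorname{Var}\tilde\theta\ge\sum_j\operatorname{Var}t_j\ge N^{-1}\operatorname{Var}\tilde\phi$.

(b) Whenever $h_i\in[0,1]$, we have $|\phi_{i,h}|\le G_{e_i}$. Taking $h_i=h_i^*$ proves the second claim. For the first, take $h_i$ to be the conditional mean of $S_i$ given the anchor scores. Then $\sum_ia_i\phi_{i,h}$ belongs to $\mathcal R_2$, and its variance is

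$$\operatorname{Var}(a^\top S)+\sum_{i\in J}(1/p_i-1)\operatorname{Var}(S_i-h_i).$$

Since $p_{ik}=p_ip_k$ for $i\ne k$, this is the minimum of $a^\top\Sigma^ha$ over $h$.

(c) Let $R=S_i-\mathbb E[S_i\mid S_{[M]\setminus\{i\}}]$, which is orthogonal to every function of the other scores. For any rule $\phi$ with finite variance,

$$\mathbb ER^2=\big|\mathbb E[R(\phi-\theta_a)]\big|=\big|\mathbb E[R\,\mathbf 1\{i\in\Omega\}(\phi-\theta_a)]\big|\le\sqrt{p_i\,\mathbb ER^2\,\operatorname{Var}\phi}.\qquad∎$$

### B.3 Proof of Theorem A.3

We construct prompts of many types. The other models' scores often reveal the type, but there are too many types to learn how model 1 performs on them.

Let $L'=\lceil n\ell\rceil$, and fix codewords $c_1,\dots,c_{L'}\in\mathcal Y^{M-1}$. For $b\in\{0,1\}^{L'}$, let $P_b$ be the law of $(b_v,c_v)$, where $v$ is uniform on $[L']$. Let $\mathcal P_n$ consist of all $P_b$.

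(i) Let $A=\Omega\setminus\{1\}$, and let $\chi$ be the probability that no other codeword agrees with $c_v$ on $A$. For independent uniform codewords, the conditional failure probability given $A$ is at most $L'q^{-|A|}$. We can therefore fix codewords for which

$$\chi\ge(1-2/\ell)\,\mathbb P\big(|A|\ge\ell+2\log_q\ell\big).$$

The size $|A|$ is a sum of independent Bernoulli variables. Its mean is at least $d-1$, and its variance lies between $\tau d-1/4$ and $d$. Since $d\ge\ell-K\sqrt\ell$, the Berry–Esseen theorem gives

$$\liminf\chi\ge\mathbb P\big(\mathcal N(0,1)\ge K/\sqrt\tau\big)>0.$$

If $\kappa\to-\infty$, then $(d-\ell)/\sqrt d\to\infty$, and Chebyshev's inequality gives $\chi\to1$.

Predict $h_1=b_{v'}$ if exactly one index $v'$ matches the scores on $A$, and $h_1=1/2$ otherwise. Then $\mathbb E(S_1-h_1)^2=(1-\chi)/4$. By (2), for every $b$,

$$p_1V_2(e_1)\le\tfrac14\big(1-(1-p_1)\chi\big).$$

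The assumption on the rates implies $1-p_1\ge\tau$, so (i) follows.

(ii) This part holds for any codewords and any design with $n\to\infty$. Suppose it fails for some $\epsilon$. Along a subsequence, the midpoint $\tilde\theta$ of $\mathcal C$ then satisfies

$$\sup_b\ \mathbb P_b\Big(|\tilde\theta-\bar b|>\frac{(1-\epsilon)z}{2\sqrt n}\Big)\le\alpha+o(1),$$

where $\bar b=\theta_1$ is the average of the $b_v$. Draw the $b_v$ independently from $\mathrm{Bernoulli}(t)$. Since $L'/n\to\infty$, we have $\bar b-t=o_{\mathbb P}(n^{-1/2})$ uniformly in $t$.

Let $m=\lceil n+n^{2/3}\rceil$. With probability tending to one, model 1 is scored on at most $m$ prompts. The data can then be simulated from $m$ independent $\mathrm{Bernoulli}(t)$ variables. Draw all types and masks, and spend one variable whenever model 1 is scored on a new type. Thus $\tilde\theta$ yields a randomized estimator $\tilde t$, based on $m$ coin tosses, with

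$$\sup_t\ \mathbb P_t\big(2\sqrt m\,|\tilde t-t|>(1-\epsilon/2)z\big)\le\alpha+o(1).$$

Apply the local asymptotic minimax theorem [24, Theorem 8.11] at $t=1/2$, with this indicator as the loss. It says that the lower limit of the left side is at least $\mathbb P(|\mathcal N(0,1)|>(1-\epsilon/2)z)$. This exceeds $\alpha$, a contradiction. ∎

### B.4 Proof of Proposition A.4

Take $p_i=1/M$ and $N=nM$. Use the family of Section B.3 with the following codewords. Divide models $2,\dots,M$ as evenly as possible into $r=\lceil\log_2L'\rceil$ groups, and let every model in group $k$ have the $k$-th binary digit of $v-1$ as its score. The proof of Theorem A.3(ii) applies unchanged.

Let $E$ be the event that the mask meets every group. On $E$, the type $v$ is known. The function $\mathbf 1_E\,b_v/\mathbb P(E)$, extended arbitrarily to other observations, satisfies (4) on the support of $P_b$. Changing its values at $\omega=[M]$ off that support makes it a rule without changing its variance. Hence $p_1V_\infty(e_1)\le1/(M\,\mathbb P(E))$.

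For fixed $n$, we have $\mathbb P(E)\to(1-e^{-1/r})^r>0$ as $M\to\infty$. It remains to let $M$ grow sufficiently fast with $n$. ∎

### B.5 Proof of Theorem A.5

Fix $i$. We represent the other observed scores as a sequence of tokens and compress its moment tensors one factor at a time.

**Tokens.** At most $2d$ models $k\neq i$ have $p_k>1/2$. Let $H$ record their mask indicators and observed scores, so that $H$ takes at most $(q+1)^{2d}$ values. For the remaining $k\ne i$, put $\lambda_k=-\log(1-p_k)\in[p_k,2p_k]$. Let $\Lambda=\sum_k\lambda_k\le2d$ and $\nu_k=\lambda_k/\Lambda$.

Repeat each of their observed pairs $(k,S_k)$ a $\mathrm{Poisson}(\lambda_k)$ number of times, conditioned to be positive, and shuffle. The result is a list $\xi_1,\dots,\xi_T$, where $T\sim\mathrm{Poisson}(\Lambda)$ and the model indices are i.i.d. from $\nu$. The length and indices are independent of $(S,H,\mathbf 1\{i\in\Omega\})$. Moreover, $h_i^*$ is the conditional mean of $S_i$ given $H$ and the list.

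If $\Lambda<1/\log n$, set $T_0=0$. Otherwise set $T_0=\lceil2\Lambda+\sqrt{\log n}\rceil$. In both cases $\mathbb P(T>T_0)\to0$. For small $c_q$ and large $n$, we also have $\mathbb P(T\ge2T_0)\ge n^{-0.01}$. Indeed, when $T_0>0$,

$$-\log\mathbb P(T=2T_0)\le\Lambda+2T_0\log(2T_0/\Lambda).$$

This is at most $18\Lambda$ if $\Lambda\ge\sqrt{\log n}$, and is $O(\sqrt{\log n}\log\log n)$ otherwise.

Call a column *long* if $T\ge2T_0$. Take $T_0+1$ pilot batches of $\lceil Nn^{-0.01}\rceil$ columns. With probability tending to one, each batch has at least $Nn^{-0.02}/2$ long columns, and the last has at least $n^{0.98}/2$ long columns with $i\in\Omega$. Condition on list lengths and indicators $\mathbf 1\{i\in\Omega\}$ for which this holds.

**Compression.** Encode a token by $\psi(k,y)=\nu_k^{-1/2}e_{(k,y)}$. The vector $\mu=\mathbb E[\psi(\xi_1)\mid S]$ has entries $\sqrt{\nu_k}\,\mathbf 1\{S_k=y\}$ and norm one. Let $\psi_t=\psi(\xi_1)\otimes\dots\otimes\psi(\xi_t)$, and define $\psi_t'$ likewise from the next $t$ tokens. These are independent given $S$, and

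$$\mathbb E[\psi_t\mid S]=\mu^{\otimes t},\qquad\mathbb E[\psi_t\psi_t^\top\mid S]\preceq I.\tag{14}$$

Put $r=\lceil n^{0.1}\rceil$ and $\mathbf U_0=1$. For $t=1,\dots,T_0$, define matrices with orthonormal columns as follows. Let $\mathbf V_1=I$, and let $\mathbf V_t=\mathbf U_{t-1}\otimes\mathbf U_1$ for $t\ge2$. Let $\hat{\mathbf K}_t$ be the symmetrized average of $\mathbf V_t^\top\psi_t\psi_t'^\top\mathbf V_t$ over the long columns of batch $t$. Given the earlier batches, its mean is

$$\mathbf K_t=\mathbf V_t^\top\,\mathbb E[\mu^{\otimes t}(\mu^{\otimes t})^\top]\,\mathbf V_t.$$

Let $\mathbf U_t$ be $\mathbf V_t$ times the matrix of the top $r$ eigenvectors of $\hat{\mathbf K}_t$, keeping all of them if there are fewer than $r$.

For $t\ge2$, (14) gives $\mathbb E\|\hat{\mathbf K}_t-\mathbf K_t\|_F^2\le2r^4n^{-0.98}$. For $t=1$, the norm of each summand and its matrix variance are at most a constant times $1/\min_k\nu_k\le2dN/n$. The matrix Bernstein inequality therefore gives

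$$\mathbb E\|\hat{\mathbf K}_1-\mathbf K_1\|\le C(\sqrt x+x),\qquad x=d\,n^{-0.98}\log(2Mq)=O(n^{-0.47}).$$

Hence, with probability tending to one, $\|\hat{\mathbf K}_t-\mathbf K_t\|\le1/r$ for every $t$. We work on this event. Each $\mathbf K_t$ is positive semidefinite with trace at most one. By Weyl's inequality, its compression to the discarded directions has norm at most $3/r$.

We claim that for any random variable $f$ with $|f|\le1$,

$$\big\|(I-\mathbf U_t\mathbf U_t^\top)\,\mathbb E[f\mu^{\otimes t}]\big\|\le2t\sqrt{3/r}.\tag{15}$$

To pass from $\mu^{\otimes t}$ to $\mathbf U_t\mathbf U_t^\top\mu^{\otimes t}$, proceed through $m=1,\dots,t$. Project factor $m$ onto the range of $\mathbf U_1$, and then the first $m$ factors onto the range of $\mathbf U_m$. Up to the order of the factors, each step removes a term $X\otimes X'$ with $\|\mathbb EXX^\top\|\le3/r$ and $\|X'\|\le1$. For any matrix $\Gamma$ of Frobenius norm one,

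$$\mathbb E[fX'^\top\Gamma X]\le(\mathbb E\|\Gamma X\|^2)^{1/2}\le\sqrt{3/r}.$$

Summing over the steps proves (15).

**Prediction.** For each value $y$ of $H$ and each $b\in\{0,1\}$, take $f=\mathbf 1\{H=y\}S_i^b$, where $S_i^0=1$. Put $m_{y,b,t}=\mathbb E[f\psi_t]=\mathbb E[f\mu^{\otimes t}]$. Estimate it by averaging $f\,\mathbf U_t\mathbf U_t^\top\psi_t$ over the long columns of the last batch that have $i\in\Omega$. By (14) and (15),

$$\mathbb E\|\hat m_{y,b,t}-m_{y,b,t}\|\le2t\sqrt{3/r}+\sqrt{2rn^{-0.98}}\le C(T_0+1)n^{-0.05}.$$

On a new column with $T\le T_0$, let $\hat h_i$ be the clipped ratio of $\langle\hat m_{H,1,T},\psi_T\rangle$ to $\langle\hat m_{H,0,T},\psi_T\rangle$, with the convention of (12). If $T>T_0$, let $\hat h_i=0$.

For a token string $\xi$ of length $t$, let $\nu(\xi)$ be the product of the weights $\nu_k$ of its indices. Then $\sum_\xi\nu(\xi)=q^t$, and

$$\mathbb E[f\,\mathbf 1\{\text{list}=\xi\}\mid T=t]=\sqrt{\nu(\xi)}\,m_{y,b,t}(\xi).$$

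By (12) and Cauchy–Schwarz,

$$\mathbb E|\hat h_i-h_i^*|\le o(1)+C(q+1)^{2d}q^{T_0/2}(T_0+1)\,n^{-0.05}.$$

Since $T_0\le4d+\sqrt{\log n}+1$, this tends to zero when $c_q$ is small. All bounds are uniform in $P$ and $i$. The claims about the interval follow from (2) and Lemma B.1.

No large tensor needs to be stored. The vector $\mathbf U_t^\top\psi_t$ is obtained from $(\mathbf U_{t-1}^\top\psi_{t-1})\otimes(\mathbf U_1^\top\psi(\xi_t))$ by a matrix of size at most $r\times r^2$. Each $\hat m_{y,b,t}$ is stored through at most $r$ coordinates. The running time is therefore polynomial. ∎

### B.6 Proof of Corollary A.6

Condition on the masks. By a subsequence argument, we may treat them as deterministic, with pattern frequencies converging to a law $\Pi$. The construction below does not use $\Pi$.

Discard the patterns that occur fewer than $\sqrt N$ times, and let $\Pi_N$ be the empirical law of the rest. Draw $\lceil N-N^{7/8}\rceil$ independent patterns from $\Pi_N$, and assign to each an unused column with that pattern. By Chebyshev's inequality, each pattern runs out with probability $O(N^{-1/4})$. Up to total variation $o(1)$, we obtain $(1-o(1))N$ i.i.d. columns with mask law $\Pi_N$.

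Apply (5)–(7) to these columns, with $q=B=\lceil\log N\rceil$, an equally spaced grid $\mathcal Y$, and $N_0=\lceil\sqrt N\rceil$. Define $\Pi_N(\omega)\hat P_\omega(x)$ to be the pilot frequency of the rounded observation $(\omega,x)$. There are at most $(q+1)^M$ such observations. For the law of the rounded scores, this gives

$$\mathbb E\,\mathrm{err}=O\Big(\sqrt{(q+1)^M/N_0}\Big)=o(B^{-2}).$$

The constants in Lemma B.1 do not depend on $q$, so that lemma gives coverage. It also gives normality, because $v\ge\operatorname{Var}(a^\top S)$.

Let $\phi$ be any rule for $\Pi$ that is continuous on $[0,1]^M$. For large $N$, the function $\phi\,\Pi/\Pi_N$, restricted to the grid and with $0/0=0$, belongs to $\mathcal R_B$ for the design $\Pi_N$. Its variance at the rounded scores tends to $\operatorname{Var}\phi$. The rounding term in (6) is $O(1/q)$. Lemmas B.1 and B.2 therefore give

$$\hat\sigma^2\le\operatorname{Var}\phi+o_{\mathbb P}(1).$$

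Finally, take $\phi=\sum_ia_i\phi_{i,h}$, where the $h_i$ are continuous functions of the anchor scores, shifted to have mean $\theta_i$. Its variance is $a^\top\Sigma^ha$. Continuous functions are dense in $L^2$, so the bound extends to every square-integrable $h$. ∎
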